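# The Critical Degree of the Feasible Polynomial Maximization Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a fixed degree, the polynomial maximization method (PMM) has the same limiting slope variance with sample moments as with population moments. We let the degree grow with the sample size $N$, for smooth error laws with tails of order $\exp(-|t|^\alpha)$. There is a sharp critical degree, an explicit constant times $(\log N)^{3/2}/(\log\log N)^{1/2}$. Below it, the feasible estimator has the oracle variance of the error law truncated near the edge of the sample. Above it, the estimated efficiency diverges while the one-step estimator falls back to ordinary least squares. Some choice of degree attains the Fisher bound if and only if $\alpha>2/3$, whereas the oracle variances approach that bound only for $\alpha\ge1$. For $2/3<\alpha<1$ the feasible estimator therefore beats the oracle variance of every degree, by a factor that can be arbitrarily large.

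**Keywords:** polynomial maximization method · adaptive estimation · plug-in estimator · moment problem · Runge phenomenon · asymptotic efficiency

## 1 Introduction

The polynomial maximization method (PMM) of Kunchenko (2002) estimates a regression slope from a polynomial of degree $S$ in the residual, whose coefficients are computed from $2S$ error moments. Zabolotnii (2026) identifies degree two with second-order least squares and proves two facts about a general degree. The variance-reduction coefficient $g_S$ never increases with $S$. Moreover, the *feasible* estimator, which uses residual moments, has the same limiting variance as the *oracle* estimator, which uses population moments. Together these facts suggest that $\lim_S g_S$ is the best the feasible estimator can achieve.

The simulations in that paper point elsewhere. On skewed laws the feasible cubic estimator outperforms the oracle, even when its sixth cumulant is very poorly estimated (Sections 5.4–5.5 there). At a fixed degree this advantage must disappear in the limit. We ask whether an advantage can survive when the degree grows with $N$, and how far the degree can be pushed.

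We consider linear regression with i.i.d. errors whose tails have Weibull exponent $\alpha>0$, and obtain four results.

1. *A critical degree.* The estimated coefficient $\hat g_S$ changes behaviour at an explicit degree $S_c$ of order $(\log N)^{3/2}/(\log\log N)^{1/2}$. Beyond it the one-step estimator is equivalent to ordinary least squares (OLS) (Theorem 1).
2. *A truncation principle.* Below $S_c$ the estimator is asymptotically normal, with the oracle variance of a truncated error law (Theorem 2).
3. *The exponent $2/3$.* An efficient degree sequence exists exactly when $\alpha>2/3$, and one sequence serves for all such laws (Theorem 3).
4. *A first-order gain over the oracle.* For $2/3<\alpha<1$ the feasible variance is strictly below every oracle variance, and the ratio is unbounded among laws with the same moments (Corollary 2).

Section 2 gives notation and earlier work. Section 3 treats the critical degree and Section 4 treats efficiency. Section 5 states the limits of the results. Complete proofs are in the Supplement, which follows the conclusion.

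## 2 Background and literature map

### 2.1 Notation

The model is
$$y_i=\beta_0+\beta_1x_i+e_i,\qquad i=1,\dots,N,$$
with $\sigma^2=\mathbb E[e^2]$, $v=\operatorname{Var}(x)$ and $c_2=\sigma^2/v$. Put $z_i=x_i-\bar x$ and $\hat v=N^{-1}\sum z_i^2$. The OLS slope is $\hat\beta^{(0)}=\beta_1+\delta$. Its residuals are $\hat e_i=e_i-\bar e-\delta z_i$, with mean square $\hat\sigma^2$.

The error density is $f$, its score is $\rho=-f'/f$, and its Fisher information is $I=\mathbb E[\rho(e)^2]$. We write $\mathcal P_S$ for the real polynomials of degree at most $S$, and
$$\|p\|_e^2=\frac1N\sum_ip(e_i)^2,\qquad \|p\|_{\hat e}^2=\frac1N\sum_ip(\hat e_i)^2 .$$
The degree $S=S_N$ is a deterministic sequence with $1\le S<N$.

### 2.2 The feasible polynomial maximization method

Let $F_S$ be the covariance matrix of $(e,\dots,e^S)$ and let $b_k=k\,\mathbb E[e^{k-1}]$. The oracle coefficients solve $F_Sh=b$. The oracle variance factor is $c_2g_S=1/(vJ_S)$, where $J_S=b^\top F_S^{-1}b$. Integration by parts shows that $J_S$ is the squared norm of the projection of $\rho$ onto $\mathcal P_S$ in $L^2(f)$, so $J_S\le I$.

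The feasible method solves $\hat F_S\hat h=\hat b$ with residual moments. Let $\hat p$ be the polynomial $\sum_k\hat h_kt^k$, centered to have mean zero over the residuals. The normal system then reads
$$\langle\hat p,p\rangle_{\hat e}=\hat b(p):=\frac1N\sum_ip'(\hat e_i)\qquad\text{for all }p\in\mathcal P_S .$$
Hence
$$\hat J_S:=\frac1{\hat\sigma^2\hat g_S}=\|\hat p\|_{\hat e}^2=\max_{p\in\mathcal P_S\setminus\{0\}}\frac{\hat b(p)^2}{\|p\|_{\hat e}^2}\ \ge\ \frac1{\hat\sigma^2}.\tag{1}$$
The estimating equations for a correction $(a_0,a_1)$ to the OLS fit are
$$\sum_i(1,z_i)^\top\,\hat p(\hat e_i-a_0-a_1z_i)=0 .\tag{2}$$
We study one scoring step from OLS, that is, a Newton step whose Jacobian is the plug-in estimate of its expectation:
$$\hat\beta_S=\hat\beta^{(0)}+\frac{\hat U(\hat p)}{\sqrt N\,\hat v\hat J_S},\qquad \hat U(p)=\frac1{\sqrt N}\sum_iz_i\,p(\hat e_i).\tag{3}$$
No trimming, regularization or sample splitting is used. With probability tending to one, $\hat v>0$ and the residuals are distinct, so (3) is defined. Otherwise set $\hat\beta_S=\hat\beta^{(0)}$.

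### 2.3 Growing degree: three strands

*Polynomial information.* The quantity $J_S$ is classical; see Jarrett (1984). Kagan, Yu, Barron and Madiman (2013, Section 7) discuss it for polynomial Pitman estimators and note that $J_S\to I$ when polynomials are dense in $L^2(f)$. These are statements about population moments. Im and Schmidt (2008) use estimated higher moments in regression at a fixed degree.

*Adaptive estimation.* The Fisher bound for a slope can be attained without knowing $f$ (Bickel, 1982). The closest predecessor of the present paper is Newey (1988), who attains it by a linearized moment step with a growing number of moment conditions. Formula (1) is score matching over polynomials, in the sense of Cox (1985) and Hyvärinen (2005). Feng, Kao, Xu and Samworth (2024) use shape-constrained score matching in regression.

*Polynomials bounded on a finite set.* Ehlich and Zeller (1964), Coppersmith and Rivlin (1992), Rakhmanov (2007) and Adcock, Platte and Shadrin (2019) bound polynomials between deterministic nodes in a fixed interval. We borrow two devices from this work: a derivative bound at the point of maximum, and a Chebyshev polynomial modified to vanish at the outermost nodes. Our nodes are random and their range grows. The control of a sample Gram matrix through the Christoffel function follows Cohen, Davenport and Leviatan (2013).

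## 3 A critical degree for the feasible estimator

All results assume the following.

- **A1** (*errors*) The errors are i.i.d. with mean zero and are independent of the design.
- **A2** (*tails*) The density $f$ is positive and continuously differentiable. For some $\alpha,\lambda_+,\lambda_->0$, we have $\pm\rho(\pm t)\sim\alpha\lambda_\pm^{-\alpha}t^{\alpha-1}$ as $t\to\infty$.
- **A3** (*design*) The $x_i$ are i.i.d., have moments of every order, and $v>0$.

A2 gives $-\log f(\pm t)\sim(t/\lambda_\pm)^\alpha$. It covers Gaussian laws and their finite mixtures, logistic and skewed hyperbolic laws, and $f\propto\exp\{-(1+t^2)^{\alpha/2}\}$ for every $\alpha>0$.

### 3.1 Main threshold theorem

Put $L=\log N$, $\ell=\log L$, $T=L^{1/\alpha}$ and $\kappa=\max(\lambda_+,\lambda_-)/(\lambda_++\lambda_-)$. The *critical degree* is
$$S_c=\frac14\sqrt{\frac\alpha\kappa}\;\frac{(\log N)^{3/2}}{(\log\log N)^{1/2}} .\tag{4}$$
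For Gaussian errors the constant is $1/2$.

**Theorem 1 (Critical degree).**

(i) *If $S/S_c\to s\in[0,\infty)$, then*
$$\frac{\log(1/\hat g_S)}{\log N}\ \xrightarrow{p}\ \max(s-1,0).$$

(ii) *If $\liminf S/S_c>1$, then $\hat J_S\to_p\infty$ and $\sqrt N(\hat\beta_S-\hat\beta^{(0)})\to_p0$.*

*Proof sketch.* (Full proof in Supplement S2.) Near the ends of the sample, only about $L$ residuals are too sparse to control a polynomial of this degree. They occupy a fraction $\kappa\ell/(\alpha L)$ of the range. A polynomial can vanish at all of them and grow across that stretch by the Chebyshev factor $\exp\{2S\sqrt{\kappa\ell/(\alpha L)}\}=N^{s/2}$. Its derivative at the outermost residual then contributes $N^{s-1}$ to (1). No polynomial contributes more. The step (3) is of order $\hat J_S^{-1/2}$ on the $\sqrt N$ scale, up to a factor $N^{o(1)}$. ∎

### 3.2 Below the critical degree: the truncated law

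Let $B$ be the interval that leaves probability $L^K/N$ in each tail, where $K=30+1/\alpha$. Its endpoints are asymptotic to $-\lambda_-T$ and $\lambda_+T$, as are the sample extremes. Write $\langle p,q\rangle_B=\int_Bpq\,f$. Let $\pi$ be the projection of $\rho$ onto $\mathcal P_S$ in this inner product, and put
$$J_{S,N}=\|\pi\|_B^2 .$$

**Theorem 2 (Truncation principle).** *Suppose $\limsup S/S_c<1$. Then $\hat J_S-J_{S,N}\to_p0$ and*
$$\sqrt{NvJ_{S,N}}\,(\hat\beta_S-\beta_1)\ \xrightarrow{d}\ \mathcal N(0,1).$$
*Up to $o(1)$, $J_{S,N}$ is the value of $b^\top F_S^{-1}b$ for the error law conditioned on $B$. The same limit holds for the exact Newton step on (2) and for the root of (2) nearest to OLS.*

The proof is in Supplement S3. The theorem does not require $\hat F_S$ to approximate $F_S$. At these degrees the high population moments are determined by tail regions that contain no observations, and the estimator behaves as though those regions were absent.

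**Corollary 1 (Coverage).** *Consider the usual normal confidence interval centered at $\hat\beta_S$ with variance estimate $\hat\sigma^2\hat g_S/(N\hat v)$. Its coverage tends to the nominal level if $\limsup S/S_c<1$, and to zero if $\liminf S/S_c>1$.*

*Proof.* The first case is Theorem 2. In the second, Theorem 1(ii) shows that the interval has length $o_p(N^{-1/2})$, while its center has the nondegenerate OLS limit. ∎

## 4 An efficiency reserve beyond the population moments

Call a degree sequence *efficient* if $\sqrt N(\hat\beta_S-\beta_1)\to_d\mathcal N(0,1/(vI))$.

### 4.1 Directions orthogonal to the moments

Suppose $\alpha<1$. Fix $\gamma\in(\alpha,1)$ and put $\varphi(\zeta)=\exp\{-(1-\mathrm i\zeta)^\gamma\}$. Let $\Psi(\omega_0)$ consist of the real and imaginary parts of the functions $\exp(\mathrm i\omega t)\varphi(t)$ with $\omega\ge\omega_0$. Perturbations of this kind go back to Stieltjes and Hamburger; see Stoyanov (2004). Part (a) below is their construction, and part (b) is its version on the truncated range.

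**Proposition 1 (Invisible directions).** *Let $\alpha<1$.*

(a) *Every $\psi\in\Psi(0)$ satisfies $|\psi|\le Cf$ and $\int t^k\psi(t)\,dt=0$ for all $k\ge0$.*

(b) *If $\psi\in\Psi(\omega_0)$ and $S\le\min\{L^2,\ \omega_0\min(\lambda_\pm)T/4\}$, then for large $N$ we have $|\int_Bp\psi|\le N^{-1}\|p\|_B$ for all $p\in\mathcal P_S$.*

(c) *If $\int\rho\psi=0$ for all $\psi\in\Psi(\omega_0)$, then $\rho$ extends to an entire function of exponential type at most $\omega_0$. This cannot happen for every $\omega_0>0$.*

The proof is in Supplement S4.

### 4.2 The exponent two thirds

**Theorem 3 (Efficiency frontier).** *An efficient degree sequence exists if and only if $\alpha>2/3$. More precisely:*

(i) *Suppose $\limsup S/S_c<1$. The sequence is efficient if $\alpha\ge1$ and $S\to\infty$, or if $\alpha<1$ and $S/(\log N)^{1/\alpha}\to\infty$. In particular,*
$$S=\Bigl\lfloor\frac{(\log N)^{3/2}}{5(\log\log N)^{1/2}}\Bigr\rfloor\tag{5}$$
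*is efficient for every error law with $\alpha>2/3$.*

(ii) *If $\alpha\le2/3$, no sequence with $1\le S<N$ is efficient.*

(iii) *If $2/3<\alpha<1$ and $\rho$ does not extend to an entire function of exponential type, every efficient sequence satisfies $S/(\log N)^{1/\alpha}\to\infty$ and $\limsup S/S_c\le1$.*

*Proof sketch.* (Full proof in Supplement S5.) For $\alpha<1$, polynomials resolve the score on $B$ once the degree is much larger than the length of $B$, which is of order $L^{1/\alpha}$. By Theorem 1 the degree must be $o(L^{3/2})$. The two requirements are compatible exactly when $1/\alpha<3/2$. To cover the window $S\sim S_c$ as well, we perturb the sample in a direction from Proposition 1. Any efficient estimator must respond to this perturbation, and $\hat\beta_S$ does not. ∎

### 4.3 The feasible estimator against the oracle

**Corollary 2 (First-order gain).** *Let $2/3<\alpha<1$ and use the degree (5). The limiting variance of $\sqrt N(\hat\beta_S-\beta_1)$ is strictly less than $\inf_{k\ge1}c_2g_k$. For every $M$ there is another error law satisfying A1–A2, with the same $\alpha$, $\lambda_\pm$ and moments of all orders, under which it is less than $M^{-1}\inf_kc_2g_k$.*

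*Proof.* By Proposition 1(a) and (c), some bounded function $\psi/f$ is orthogonal in $L^2(f)$ to all polynomials but not to $\rho$. Hence $\sup_kJ_k<I$, and Theorem 3(i) gives the first claim.

For the second, choose $c>0$ with $c|\varphi|\le f/2$ and put $f_\omega=f+c\operatorname{Re}\{\exp(\mathrm i\omega t)\varphi(t)\}$. This density has the moments of $f$, and hence the same $g_k$. It satisfies A2 because $\varphi/f$ and $\varphi'/f$ decay faster than any power. Its Fisher information is at least $\int(f_\omega')^2/(2\max f)$, which tends to infinity with $\omega$. Apply Theorem 3(i) to $f_\omega$. ∎

The first step of this proof holds for every $\alpha<1$. For $\alpha\ge1$ polynomials are dense in $L^2(f)$. So within A2, the oracle variances approach the Fisher bound exactly when $\alpha\ge1$.

### 4.4 What Theorem 3 adds beyond Newey (1988)

For raw residual moments, Newey's efficiency theorem assumes an exponential moment and a number of conditions that grows more slowly than $\log N$. He treats heavier tails by transforming the residuals. Within A2, Theorem 3 raises the admissible degree to the order in (4), and Theorem 1 shows that even the constant in (4) cannot be improved for any non-Gaussian law with $\alpha>2/3$. Theorem 3 also shows that raw moments remain efficient for $2/3<\alpha<1$. In that range there is no exponential moment and the population moments do not determine the law.

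## 5 Discussion

### 5.1 Monotonicity read at a finite sample

Both $g_S$ and $\hat g_S$ are monotone in the degree, but the true efficiency of $\hat\beta_S$ is not. For $\alpha>2/3$ it rises to the Fisher bound and returns to the OLS value at $S_c$. The sample is responsible for both effects. Its bounded range removes the tails that keep the oracle from approximating the score, and its sparse edge allows a spurious sensitivity to enter (1).

### 5.2 Limitations: four boundaries

First, A2 excludes the gamma, lognormal, Student and uniform laws simulated by Zabolotnii (2026). His tables motivate the question, but our theorems do not explain their entries. Second, Theorem 1(i) does not depend on the solver and Theorem 2 covers three solvers, but Theorem 1(ii) and the negative parts of Theorem 3 concern the scoring step (3). Third, the degree is deterministic, and we do not identify the limit law when $S/S_c\to1$. Fourth, the thresholds are asymptotic and involve iterated logarithms. We report no simulations and do not propose (5) as a small-sample rule.

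## 6 Conclusion

When the degree grows, the feasible PMM estimator follows the error law truncated to the sample range, up to the critical degree (4). Truncation lets it recover information that the population moments do not carry, and the critical degree limits how much. The balance falls at the tail exponent $2/3$. The corresponding thresholds for lognormal and polynomial tails, and for laws with a finite endpoint, are not determined here.

---

# Supplementary material

## S1 Conventions and the bulk of the sample

Shifting $x$ changes only the intercept, so assume $\mathbb E[x]=0$. The abbreviation "whp" means with probability tending to one. We write $X\preceq Y$, or $X=\tilde O(Y)$, if for every $\eta>0$ we have $|X|\le N^\eta Y$ whp, *simultaneously for all polynomials and indices involved*. Constants $c,C>0$ may change from line to line. All results hold along subsequences. By A1–A3,
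$$\max_i|z_i|\preceq1,\qquad |\bar x|+|\bar e|+|\delta|\preceq N^{-1/2},\qquad\max_i|\hat e_i-e_i|\preceq N^{-1/2}.$$

Define $t_\pm(u)$ by $N\,\mathbb P\{\pm e>t_\pm(u)\}=\exp(u)$. Put $B_u=[-t_-(u),t_+(u)]$ and $d=T/L$, so that $B=B_{K\ell}$. Applying l'Hôpital's rule to $\mathbb P(\pm e>t)$ and $t^{1-\alpha}f(\pm t)$ gives
$$f(\pm t)/\mathbb P(\pm e>t)\sim\alpha\lambda_\pm^{-\alpha}t^{\alpha-1}.$$
Hence, uniformly for $|u|\le C\ell$,
$$t_\pm(u)\sim\lambda_\pm T,\qquad -t_\pm'(u)\sim\lambda_\pm d/\alpha,\qquad Nf(\pm t_\pm(u))\asymp N\min_{B_u}f\asymp \exp(u)/d .\tag{S.1}$$
The last relation uses that $f$ is eventually monotone in each tail. In particular $N\min_Bf\ge cL^{31}$.

Let $\mathcal E=\{i:e_i\notin B\}$. Its expected size is $2L^K$, so $|\mathcal E|\preceq1$. Put
$$\Lambda(p)=\langle p,\rho\rangle_B,\qquad W(p)=\frac1{\sqrt N}\sum_{i\notin\mathcal E}z_ip(e_i),\qquad p^{[j]}(t)=\sup_{|w-t|\le N^{-1/4}}|p^{(j)}(w)| .$$
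Note that $|\Lambda(p)|\le\sqrt I\,\|p\|_B$. Two elementary facts are used repeatedly.

**(O)** Let $X(p)$ be random and linear in $p$, with values in a Euclidean space, and suppose $\mathbb E|X(p)|^2\le a\|p\|_B^2$ on $\mathcal P_S$. Then $\sup_p|X(p)|^2/\|p\|_B^2=O_p(aS)$. Indeed, the supremum is at most the sum of $|X|^2$ over an orthonormal basis.

**(P)** Suppose two Euclidean norms and two linear functionals satisfy $|\,\|p\|_2-\|p\|_1|+|b_2(p)-b_1(p)|\le\epsilon\|p\|_1$, with $\epsilon\le1/10$. Let $p_k$ represent $b_k$ in the $k$-th inner product. Then $\|p_2-p_1\|_1\le C\epsilon(1+\|p_1\|_1)$. Indeed, the inner products differ by at most $3\epsilon\|p\|_1\|q\|_1$, so $\|p_2-p_1\|_1\le\epsilon+3\epsilon\|p_2\|_1$.

**Lemma S1 (Bulk).** *Let $S\le L^2$. For large $N$ the following hold uniformly in $p\in\mathcal P_S$, with $j\in\{0,1,2\}$.*

(a) *For $t\in B$, $p^{[j]}(t)\le L^{13}f(t)^{-1/2}\|p\|_B$. In particular $\max_B|p|=o(\sqrt N)\|p\|_B$.*

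(b) *We have*
$$\frac1N\sum_{i\notin\mathcal E}p(e_i)^2=\{1+o_p(1)\}\|p\|_B^2,\qquad\frac1N\sum_{i\notin\mathcal E}\{p(\hat e_i)-p(e_i)\}^2\preceq N^{-1}\|p\|_B^2 .$$
*Hence $\|p\|_B\le2\min(\|p\|_e,\|p\|_{\hat e})$ whp.*

(c) *For any points $w_i$ with $\Delta=\max_i|w_i-e_i|\le N^{-1/4}$,*
$$\frac1N\sum_{i\notin\mathcal E}z_i^jp'(w_i)=\mathbb E[x^j]\Lambda(p)+\tilde O\{(N^{-1/2}+\Delta)\|p\|_B\}.$$

(d) *We have $W(p)\preceq\|p\|_B$, $\hat U(p)\preceq\|p\|_{\hat e}$, and*
$$\frac1{\sqrt N}\sum_{i\notin\mathcal E}z_ip(\hat e_i)=W(p)-\sqrt N\delta\,v\Lambda(p)+\tilde O(N^{-1/2}\|p\|_B).$$

*Proof.* (a) Put $\tau=\min(1,d)\ge1/L$. By A2, $|\rho|\le C/\tau$ on $B$. So $f$ varies by a bounded factor on an interval $H\subset B$ of length $\tau$ containing $t$. The Legendre expansion and Markov's inequality give
$$\max_H|p|^2\le\frac{(S+1)^2}\tau\int_Hp^2,\qquad\max_H|p'|\le\frac{2S^2}\tau\max_H|p| .$$
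Hence $\max_H|p^{(k)}|\le CL^{5/2}(2L^5)^kf(t)^{-1/2}\|p\|_B$ for every $k\ge0$. Taylor's formula extends the bound to $|w-t|\le N^{-1/4}$, at the cost of a factor $\exp(2L^5N^{-1/4})$.

(b) Let $q_0,\dots,q_S$ be orthonormal for $\langle\cdot,\cdot\rangle_B$. By (a), $\sum_kq_k^2\le L^{26}/f$ on $B$. The sample Gram matrix of the functions $q_k1_B$ has the identity as its mean. Its expected squared Frobenius distance from the identity is at most
$$\frac1N\int_B\Bigl(\sum_kq_k^2\Bigr)^2f\le\frac{(S+1)L^{26}}{N\min_Bf}\to0 .$$
This proves the first relation. Since $\mathbb E[1_B(e)/f(e)]=|B|\le CT$, part (a) also gives
$$\frac1N\sum_{i\notin\mathcal E}p^{[j]}(e_i)^2\preceq\|p\|_B^2.\tag{S.2}$$
The second relation follows from (S.2) and the mean value theorem.

(c) By (a), $\int_B(p')^2f\preceq\|p\|_B^2$. So (O) gives
$$\frac1N\sum_{i\notin\mathcal E}x_i^jp'(e_i)=\mathbb E[x^j]\int_Bp'f+\tilde O(N^{-1/2}\|p\|_B).$$
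Integrate by parts. By (a) and (S.1), each boundary term satisfies $|pf|\le L^{13}f^{1/2}\|p\|_B\preceq N^{-1/2}\|p\|_B$. Thus
$$\int_Bp'f=\Lambda(p)+\tilde O(N^{-1/2}\|p\|_B).\tag{S.3}$$
By (S.2), replacing $x_i$ by $z_i$ and $e_i$ by $w_i$ produces the stated error.

(d) Apply (O) to $N^{-1/2}\sum x_i(p1_B)(e_i)$, and use (b) for the term in $\bar x$. This gives $W(p)\preceq\|p\|_B$. Next,
$$p(\hat e_i)=p(e_i)-(\bar e+\delta z_i)p'(e_i)+\tilde O\{N^{-1}p^{[2]}(e_i)\}.$$
Multiply by $N^{-1/2}z_i$ and sum over $i\notin\mathcal E$. Part (c) with $j=1,2$ and (S.2) give the expansion. Finally, by Cauchy–Schwarz the terms with $i\in\mathcal E$ contribute at most $(\sum_{\mathcal E}z_i^2)^{1/2}\|p\|_{\hat e}\preceq\|p\|_{\hat e}$ to $\hat U(p)$. ∎

## S2 The extreme residuals and the proof of Theorem 1

Let $G$ be the Green function of the complement of an interval $[a,a']$, with pole at infinity, extended by zero on the interval. We use two formulas:
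$$|\nabla G(\zeta)|=|(\zeta-a)(\zeta-a')|^{-1/2}\quad(\zeta\notin\mathbb R),\qquad G(a'+w)=\operatorname{arcosh}\Bigl(1+\frac{2w}{a'-a}\Bigr)\le2\sqrt{\frac w{a'-a}}\quad(w\ge0).$$
The last inequality is an asymptotic equality as $w/(a'-a)\to0$. The constant in (4) is chosen so that
$$2S_c\sqrt{\kappa\ell/(\alpha L)}=L/2.\tag{S.4}$$

**Lemma S2 (Upper bound).** *Fix $s>0$ and let $S\le sS_c$. For $p\in\mathcal P_S$ and $j\le2$,*
$$\max_ip^{[j]}(e_i)\preceq N^{(1+s)/2}\|p\|_{\hat e}.$$

*Proof.* *Step 1 (a Lipschitz majorant).* Fix $\eta\in(0,1)$ and put $u_0=(1+\eta)\ell$. Let $G_u$ be the Green function for $B_u$, and define
$$V=S\int_{u_0}^{u_0+1}G_u\,du .$$
Then $V$ is continuous and nonnegative, it is harmonic off $B_{u_0}$, and $V(\zeta)-S\log|\zeta|$ is bounded near infinity.

Every $\zeta$ is at distance at least $cT$ from one endpoint of $B_u$. By (S.1),
$$\int_{u_0}^{u_0+1}|\zeta\mp t_\pm(u)|^{-1/2}\,du\le Cd^{-1/2}.$$
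So $V$ is Lipschitz on $\mathbb C$ with constant $CS(Td)^{-1/2}=CS/(d\sqrt L)$. Since $S=o(L^{3/2})$, this constant is eventually at most $1/r$, where $r=d/L$.

*Step 2 (the sample controls the weighted maximum).* Let $A=\max_{B_{u_0}}|p|\exp(-V)$, attained at $t_0$. The function $\log|p|-V$ is subharmonic off $B_{u_0}$ and bounded above near infinity. The maximum principle gives
$$|p|\le A\exp(V)\quad\text{on }\mathbb C .\tag{S.5}$$
For $|t-t_0|\le r/10$, Cauchy's estimate on a circle of radius $r$ yields $|p'(t)|\le r^{-1}\exp(1.1)|p(t_0)|$. Consequently $|p(t)|\ge|p(t_0)|/2\ge A/2$ for these $t$.

Divide $B_{u_0}$ into $O(L^2)$ intervals with lengths between $r/40$ and $r/20$. By (S.1), each has expected count at least $cL^\eta$, so whp all of them contain an error. Then whp every point of $B_{u_0}$ lies within $r/10$ of a residual. On this event, for all $p$,
$$A\le2\max_i|p(\hat e_i)|\le2\sqrt N\|p\|_{\hat e}.$$

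*Step 3 (extrapolation).* All errors lie in $B_{-\eta\ell}$ whp. By (S.1), points of this interval are within $\{1+2\eta+o(1)\}\max(\lambda_\pm)\,\ell d/\alpha$ of $B_{u_0+1}$, whose length is asymptotic to $(\lambda_++\lambda_-)T$. At such points (S.4) gives, for large $N$,
$$V\le SG_{u_0+1}\le2S\sqrt{\{1+2\eta+o(1)\}\kappa\ell/(\alpha L)}\le(1+\eta)sL/2 .$$
By (S.5) and Cauchy's estimate, $p^{[j]}(e_i)\le Cr^{-j}N^{(1+\eta)s/2}A$. Since $r^{-1}\le L^2$ and $\eta$ is arbitrary, the lemma follows. ∎

**Lemma S3 (Lower bound).** *Fix $s>1$ and let $sS_c\le S<N$. Then $N^{s-1}\preceq\hat J_S$.*

*Proof.* By reflection assume $\lambda_+\ge\lambda_-$. Fix $\eta\in(0,1/4)$ and put $a=-t_-(-\ell)$ and $a'=t_+((1-\eta)\ell)$. Let $w_1>w_2>\cdots$ be the ordered residuals, and let $k$ be the number that exceed $a'$. By (S.1), the following hold whp:

- all residuals exceed $a$, and $1\le k\le L^{1-\eta/2}$;
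- the largest error lies in $[t_+(\eta\ell),t_+(-\eta\ell)]$;
- $w_1-w_2\ge d/(2L)$.

For the last item, consider pairs of errors within $d/L$ of each other, one of which exceeds $t_+(\eta\ell)$. Their expected number is $O(L^{2\eta-1})=o(1)$.

Put $n=\lfloor L^{5/4}\rfloor$ and $m=\lfloor sS_c\rfloor-n-2k$, so that $m\sim sS_c$. Let $Q_m$ be the Chebyshev polynomial of degree $m$ for $[a,a']$, with maximum modulus one there. With $\theta(t)=(t-a)/(w_1-a)$, define
$$p(t)=(t-w_1)\,Q_m(t)\,\theta(t)^n\prod_{j=2}^k\Bigl(\frac{t-w_j}{w_1-w_j}\Bigr)^2\in\mathcal P_S .$$
This polynomial vanishes at $w_1,\dots,w_k$, and its derivative vanishes at $w_2,\dots,w_k$. By (S.1),
$$\frac{w_1-a'}{a'-a}\ge\{1-2\eta-o(1)\}\frac{\kappa\ell}{\alpha L}.$$
Hence (S.4) gives, for large $N$,
$$p'(w_1)=Q_m(w_1)=\cosh\{mG(w_1)\}\ge N^{(1-2\eta)s/2}.$$

The remaining residuals lie in $[a,a']$. There $|Q_m|\le1$ and $|Q_m'|\le2m^2/(a'-a)$. Each ratio in the product is at most $CL^2$ in modulus, and $(CL^2)^{2k}=N^{o(1)}$. Therefore
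$$|p(t)|+|p'(t)|\preceq\theta(t)^{n-1}\qquad(a\le t\le a').$$
Residuals with $\theta\le1-L^{-1/8}$ contribute at most $N\exp(-L^{9/8}/2)\to0$ to $\sum\theta^{n-1}$. The other residuals exceed $\{1-o(1)\}\lambda_+T$, with a deterministic $o(1)$, so their number is $\preceq1$.

It follows that $N\|p\|_{\hat e}^2\preceq1$ and that $N\hat b(p)\ge\frac12N^{(1-2\eta)s/2}$ whp. By (1), $N^{(1-2\eta)s-1}\preceq\hat J_S$. Since $\eta$ is arbitrary, the lemma follows. ∎

**Proof of Theorem 1.** If $S\le sS_c$, Lemma S1(b)–(c) and Lemma S2 give
$$\hat b(p)=\Lambda(p)+\tilde O\bigl(N^{(s-1)/2}\|p\|_{\hat e}\bigr).\tag{S.6}$$
Thus $\hat J_S\preceq1+N^{s-1}$. Together with Lemma S3 and $\hat J_S\ge1/\hat\sigma^2$, this proves (i).

Under the hypothesis of (ii), Lemma S3 gives $\hat J_S\ge N^c$ whp for some $c>0$. If $S\le3S_c$, Lemma S1(d) and (3) give $\sqrt N(\hat\beta_S-\hat\beta^{(0)})\preceq\hat J_S^{-1/2}$, which tends to zero at a polynomial rate. If $S>3S_c$, Cauchy–Schwarz bounds the same quantity by $\{N/(\hat v\hat J_S)\}^{1/2}$, and $N^2\preceq\hat J_S$ by Lemma S3. ∎

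## S3 Proof of Theorem 2

Choose $s<1$ with $S\le sS_c$ eventually, and put $\epsilon=N^{-(1-s)/2}$. The statement about the conditioned law follows from (S.3), because for that law
$$b^\top F_S^{-1}b=\max_p\frac{(\int_Bp'f)^2}{\mathbb P(e\in B)\|p\|_B^2}.$$
Testing the projection against the polynomial $t$ gives $1/\sigma^2-o(1)\le J_{S,N}\le I$.

*Step 1 (from residuals to errors).* By Lemma S2, $p(\hat e_i)-p(e_i)\preceq N^{s/2}\|p\|_{\hat e}$ for $i\in\mathcal E$. Put $U(p)=N^{-1/2}\sum_iz_ip(e_i)$, where the sum includes all indices. Lemma S1 gives
$$\|p\|_{\hat e}=\{1+\tilde O(\epsilon)\}\|p\|_e,\qquad\hat U(p)=U(p)-\sqrt N\delta\,v\Lambda(p)+\tilde O(\epsilon\|p\|_e).$$
Also $U(p)\preceq\|p\|_e$, by the same argument as for $\hat U$.

Let $\tilde p\in\mathcal P_S$ represent $\Lambda$ in $\langle\cdot,\cdot\rangle_e$. It depends on the errors only, and $\|\tilde p\|_e\le2\sqrt I$ whp. By (S.6) and (P), $\|\hat p-\tilde p\|_e\preceq\epsilon$. Since $\Lambda(\tilde p)=\|\tilde p\|_e^2$, we obtain
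$$\hat J_S=\|\tilde p\|_e^2+o_p(1),\qquad\hat U(\hat p)=U(\tilde p)-\sqrt N\delta\,v\hat J_S+o_p(1).$$
Substitution in (3) cancels the OLS error:
$$\sqrt N(\hat\beta_S-\beta_1)=\frac{U(\tilde p)}{\hat v\hat J_S}+o_p(1).\tag{S.7}$$

*Step 2 (a dilated competitor).* We have $\|\tilde p\|_e^2=\max_p\{2\Lambda(p)-\|p\|_e^2\}$. Fix $\theta\in(1/2,1)$ and take $p_\theta(t)=\pi(\theta t)$. Whp, for every $i\in\mathcal E$, the point $\theta e_i$ lies in $B$ and $f(\theta e_i)\ge N^{-\theta^\alpha-o(1)}$. Lemma S1(a) gives
$$\frac1N\sum_{i\in\mathcal E}p_\theta(e_i)^2\preceq N^{\theta^\alpha-1}.$$
A change of variables gives
$$\|p_\theta\|_B^2\le c(\theta)J_{S,N},\qquad c(\theta)=\sup_t\frac{f(t/\theta)}{\theta f(t)}.$$
Since $f$ is positive, continuous and eventually monotone in each tail, $c(\theta)\to1$ as $\theta\uparrow1$. Similarly,
$$\Lambda(p_\theta)=\int_{\theta B}\pi\rho_\theta f,\qquad\rho_\theta(t)=\frac{\rho(t/\theta)f(t/\theta)}{\theta f(t)} .$$
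By dominated convergence, $\rho_\theta\to\rho$ in $L^2(f)$ as $\theta\uparrow1$. For fixed $\theta$ the interval $\theta B$ eventually contains every compact set, so
$$\Lambda(p_\theta)\ge J_{S,N}-\sqrt I\,\|\rho_\theta-\rho\|_{L^2(f)}-o(1).$$
Use Lemma S1(b), let $N\to\infty$, and then let $\theta\uparrow1$. This yields $\|\tilde p\|_e^2\ge J_{S,N}-o_p(1)$.

*Step 3 (the extremes carry no weight).* By Lemma S1(b) and $\Lambda(\tilde p)=\langle\tilde p,\pi\rangle_B$,
$$\|\tilde p\|_e^2=2\Lambda(\tilde p)-\|\tilde p\|_e^2=J_{S,N}-\|\tilde p-\pi\|_B^2-\frac1N\sum_{i\in\mathcal E}\tilde p(e_i)^2+o_p(1).$$
By Step 2, both subtracted terms are $o_p(1)$. Hence $\hat J_S=J_{S,N}+o_p(1)$ and $\|\tilde p-\pi1_B\|_e=o_p(1)$.

If $a_1,\dots,a_N$ depend only on the errors, the conditional second moment of $N^{-1/2}\sum z_ia_i$ given the errors is at most $vN^{-1}\sum a_i^2$. So $U(\tilde p)=W(\pi)+o_p(1)$. Since $\langle\pi,1\rangle_B=\Lambda(1)\to0$,
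$$W(\pi)=\frac1{\sqrt N}\sum_ix_i(\pi1_B)(e_i)+o_p(1).$$
The summands are i.i.d. with mean zero and variance $vJ_{S,N}$. Lyapunov's condition holds because $\max_B|\pi|=o(\sqrt N)$. With (S.7) this proves the normal limit.

*Step 4 (other solvers).* Let $\Phi(a)$ be the left side of (2) divided by $N$, and put $M=\hat J_S\operatorname{diag}(1,\hat v)$. By Lemmas S1(c) and S2, the Jacobian of $\Phi$ is $-M+o_p(1)$, uniformly on $|a|\le N^{-2/5}$. Also $\Phi(0)=O_p(N^{-1/2})$. So whp the map $a\mapsto a+M^{-1}\Phi(a)$ is a contraction of this ball, with Lipschitz constant $o_p(1)$. Its unique fixed point and the exact Newton step both equal $M^{-1}\Phi(0)+o_p(N^{-1/2})$. The second coordinate of $M^{-1}\Phi(0)$ is the step in (3). ∎

## S4 Proof of Proposition 1

For $\operatorname{Im}\zeta\ge0$, the number $1-\mathrm i\zeta$ has positive real part and modulus at least $|\zeta|$. Thus $\varphi$ is analytic and nonzero there, and
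$$|\varphi(\zeta)|\le\exp\{-\cos(\gamma\pi/2)|\zeta|^\gamma\}.\tag{S.8}$$

(a) The bound $|\psi|\le Cf$ follows from (S.8) and $\gamma>\alpha$. The moments vanish by closing the contour in the upper half-plane.

(b) Put $R=\min(\lambda_\pm)T/4$. For large $N$ we have $[-2R,2R]\subset B$, and $|p|\le\sqrt N\|p\|_B$ on $B$ by Lemma S1(a). On $|\zeta|\le R$, the Green function for $[-2R,2R]$ is at most $|\operatorname{Im}\zeta|/R$, by its gradient formula. Since $\omega\ge S/R$, the maximum principle bound $|p|\le\exp(SG)\max_{[-2R,2R]}|p|$ gives
$$|p(\zeta)\exp(\mathrm i\omega\zeta)|\le\sqrt N\|p\|_B$$
on the upper half-disc of radius $R$.

In $\int_Bp(t)\exp(\mathrm i\omega t)\varphi(t)\,dt$, replace the segment $[-R,R]$ by the upper semicircle. The new contour has length $O(T)$ and stays in $|\zeta|\ge R$. By (S.8), the integral is at most $CT\sqrt N\exp(-cL^{\gamma/\alpha})\|p\|_B$ in modulus. This proves (b), since $\gamma/\alpha>1$.

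(c) The function $F(t)=\rho(t)\varphi(t)\exp(\mathrm i\omega_0t)$ is continuous, bounded and integrable. By hypothesis, $\int F(t)\exp(\mathrm i\omega t)\,dt=0$ for all $\omega\ge0$. Its Poisson integral is therefore a bounded analytic function in the upper half-plane, continuous up to the real line.

Thus $F(\zeta)\exp(-\mathrm i\omega_0\zeta)/\varphi(\zeta)$ extends $\rho$ and is bounded by $C\exp\{\omega_0|\zeta|+(1+|\zeta|)^\gamma\}$. Since $\rho$ is real, Schwarz reflection gives an entire function of exponential type at most $\omega_0$.

If this held for all $\omega_0>0$, the type would be zero. An entire function of zero exponential type that is bounded on the real line is constant. But $\rho$ is bounded, because $\alpha<1$, and it takes both signs. ∎

## S5 Proof of Theorem 3

### S5.1 Part (i)

By Theorem 2 it suffices to show that $\min_{p\in\mathcal P_S}\|\rho-p\|_B\to0$.

If $\alpha\ge1$, the error has an exponential moment, so polynomials are dense in $L^2(f)$ and $S\to\infty$ suffices.

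If $\alpha<1$, the score is continuous and tends to zero at infinity, so it is uniformly continuous. By Jackson's theorem, its best uniform approximation on $B$ from $\mathcal P_S$ has error at most a constant times its modulus of continuity at $|B|/S$. This tends to zero when $S/T\to\infty$.

For the sequence (5) and $\alpha>2/3$,
$$\frac S{S_c}\to\frac45\sqrt{\frac\kappa\alpha}<\frac45\sqrt{\frac32}<1,\qquad\frac ST\sim\frac{L^{3/2-1/\alpha}}{5\sqrt\ell}\to\infty .$$

### S5.2 Parts (ii) and (iii)

Let $\alpha<1$ and suppose that the degree sequence is efficient. The errors are not Gaussian, so $I>1/\sigma^2$ and OLS is inefficient. Theorem 1(ii), applied along subsequences, forces $\limsup S/S_c\le1$. In particular $S\le\frac54S_c$ eventually.

*Step 1 (choice of direction).* If $\alpha\le2/3$, then $S/T\to0$. Proposition 1(c) provides $\omega_0>0$ and $\psi\in\Psi(\omega_0)$ with $\int\rho\psi\ne0$, and Proposition 1(b) applies for large $N$.

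In case (iii), suppose that $S/T$ is bounded along a subsequence. Choose $\omega_0$ large enough for Proposition 1(b) to apply along it. Proposition 1(c) again provides $\psi\in\Psi(\omega_0)$ with $\int\rho\psi\ne0$.

In both cases we derive a contradiction from the existence of this $\psi$.

*Step 2 (a coupled sample).* Keep the regressors. Given $x_i$, let $e_i^*$ have density
$$f+N^{-1/2}\operatorname{sgn}(x_i)\,\psi .$$
By Proposition 1(a), this is a density for large $N$. The likelihood ratio of the starred sample to the original has second moment at most $(1+C/N)^N$. So every event that holds whp for the original sample also holds whp for the starred one. In particular, Lemma S1 holds for it with the same $B$ and $\Lambda$.

Couple $e_i$ and $e_i^*$ maximally given $x_i$, independently over $i$. On the event $e_i\ne e_i^*$, their conditional subdensities sum to at most $N^{-1/2}|\psi|$. By (S.8), $\sqrt N\int_{\mathbb R\setminus B}|\psi|\to0$. Hence whp the two samples have the same set $\mathcal E$, and $e_i^*=e_i$ on it.

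For $q\in L^2(f)$ and $j\in\{0,1\}$, put
$$D_j(q)=\frac1{\sqrt N}\sum_ix_i^j\{q(e_i^*)-q(e_i)\}.$$
The coupling and $|\psi|\le Cf$ give
$$\mathbb E D_j(q)=\mathbb E[x^j\operatorname{sgn}x]\int q\psi,\qquad \operatorname{Var}D_j(q)+\mathbb E\{q(e^*)-q(e)\}^2\le CN^{-1/2}\int q^2f.\tag{S.9}$$

*Step 3 (an efficient estimator must move).* Consider the model in which only $\beta_1$ is unknown. It is differentiable in quadratic mean, with score $x\rho(e)$ and information $vI$. The law of $\hat\beta_S-\beta_1$ does not depend on $\beta_1$, so the estimator is regular.

In such a model, a regular estimator whose limit is normal with the inverse information as variance is asymptotically linear in the score (van der Vaart, 1998, Lemma 8.14). Thus
$$\sqrt N(\hat\beta_S-\beta_1)=\frac1{vI\sqrt N}\sum_ix_i\rho(e_i)+o_p(1).$$
By Step 2, the same expansion holds for the starred sample. Then (S.9) with $q=\rho$ gives
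$$\sqrt N(\hat\beta_S^*-\hat\beta_S)\ \xrightarrow{p}\ \frac{\mathbb E|x|}{vI}\int\rho\psi\ \ne\ 0 .\tag{S.10}$$

*Step 4 (the PMM estimator does not move).* Take $q(t)=t$ in (S.9). Since $\int t\psi=0$,
$$|\bar e^*-\bar e|+|\delta^*-\delta|\preceq N^{-3/4}.\tag{S.11}$$
Next take $q=p1_B$. Proposition 1(b), (S.9) and (O) give, uniformly in $p\in\mathcal P_S$,
$$W^*(p)-W(p)\preceq N^{-1/4}\|p\|_B,\qquad\frac1N\sum_{i\notin\mathcal E}\{p(e_i^*)-p(e_i)\}^2\preceq N^{-1/2}\|p\|_B^2 .$$
For $i\in\mathcal E$, (S.11) gives $\hat e_i^*-\hat e_i\preceq N^{-3/4}$. Lemma S2 with $s=5/4$ then yields
$$p^{(j)}(\hat e_i^*)-p^{(j)}(\hat e_i)\preceq N^{3/8}\|p\|_{\hat e},\qquad j=0,1.$$
Combine these bounds with Lemma S1(b)–(d), applied to both samples. We obtain
$$\bigl|\,\|p\|_{\hat e^*}-\|p\|_{\hat e}\bigr|+|\hat b^*(p)-\hat b(p)|+|\hat U^*(p)-\hat U(p)|\preceq N^{-1/8}\|p\|_{\hat e}.$$

By (P) and $\hat J_S\ge1/\hat\sigma^2$, we have $\|\hat p^*-\hat p\|_{\hat e}\preceq N^{-1/8}\hat J_S^{1/2}$. Since $\hat U(p)\preceq\|p\|_{\hat e}$, it follows that
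$$\hat J_S^*/\hat J_S=1+\tilde O(N^{-1/8}),\qquad\hat U^*(\hat p^*)-\hat U(\hat p)\preceq N^{-1/8}\hat J_S^{1/2},\qquad\hat U(\hat p)\preceq\hat J_S^{1/2}.$$
Inserting these bounds and (S.11) in (3) gives $\sqrt N(\hat\beta_S^*-\hat\beta_S)\preceq N^{-1/8}$. This contradicts (S.10) and proves (ii) and (iii). ∎
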